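# Optimal Generalization Bounds for Alternate Training: What Query Information Can Certify

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Shui and Marchand [1] proposed to bound the generalization error of support/query meta-learning by the information that the output carries about the query sets, conditioned on the support sets. We determine the best possible bound in terms of this quantity, separately for each task environment. For meta learners that do not favor a particular split, the worst-case error is, up to universal constants, the value of an explicit quadratically constrained program, and one noisy update attains it. This holds for all leave-one-out splits, and for all atomless tasks with at least as many support examples as query examples. In the remaining cases it holds up to an explicit additive term.

We solve the program for $d$-dimensional Gaussian mean estimation and find three regimes. For $d=2$, the synthetic environment of [1], take $n$ tasks with $m$ evenly split examples each. One nat then permits an error of exact order $\min\{1,m^{1/4}/\sqrt n\}$, whereas [1] states a bound of order $1/\sqrt{nm}$.

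## 1 Introduction

Meta-learning [2] uses $n$ training tasks to prepare for a new one. In MAML [3] and related methods, the $m$ examples of each task are divided into $k$ support examples, used for adaptation, and $q$ query examples, used for evaluation. For this *alternate training* and losses in $[0,1]$, Theorem 5.2 of [1] states that

$$
|\mathrm{gen}|\le\sqrt{\frac{I(U;S^{\rm va}_{1:n}\mid S^{\rm tr}_{1:n})}{2nq}},\tag{1}
$$

where $U$ is the learned meta-parameter. We call the numerator the *query information*. It is attractive because it can be bounded during training, by measuring how well the support sets forecast the gradients.

However, the support and query sets of a task are dependent. Conditioning on the support set hides part of what $U$ has memorized about the task. If the support set identifies the task, the task can be memorized at no cost, and (1) fails. In most statistical models the identification is only partial, so query information still certifies something. We ask how much: *in a given environment, what is the largest generalization error compatible with $b$ nats of query information?* Our contributions are as follows.

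**A characterization for each environment** Theorem 5.1 answers the question through a quantity $\Gamma(b)$ defined on the data of a single task. Its constants are independent of the environment, the sample sizes and the budget. It shows that releasing a noisy sum of per-task features is essentially the most harmful way to spend query information.

**Sharp rates** For Gaussian tasks in dimension $d$, the optimal bound grows first as $b^{1/2}$, then as $b^{d/(2d+4)}$, and then as $b^{1/2}$ again (Theorem 7.1). Thus no choice of constant makes (1) both valid and tight. Moreover, in *every* environment with more than one task, the factor $1/(2q)$ in (1) must be replaced by one that grows at least linearly in $k$ (Corollary 5.4).

**Limits of gradient incoherence** The same $\Gamma$ gives the optimal bound in terms of gradient forecasting errors (Theorem 6.1). We also show that Meta-SGLD can exceed the bound stated for it in [1] by a factor of order $\sqrt{km}$, again in every environment with more than one task (Theorem 6.2).

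## 2 Related Work

**Information-theoretic meta-learning** Jose and Simeone [6] bound the error of alternate training by $\sqrt{I(U;S_{1:n})/(2n)}$, which uses unconditional information. In [7] they bound a related absolute gap by conditioning on the tasks and adding a dissimilarity term that does not vanish with the information. The later bounds of [8, 9, 10] include versions that condition on a supersample of training and test tasks, which differs from conditioning on the support sets. We know of no earlier matching upper and lower bounds in terms of query information.

**Information-theoretic learning for single tasks** The framework is that of Xu and Raginsky [4]. Conditioning on a subsample and the notion of gradient incoherence are due to Negrea et al. [5], building on [11]. There the subsample is independent of the remaining data. Known limitations [12, 13] show that information can be large while the error is small. We study how large the error can be while the information is small.

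**Functional inequalities** The closest general upper bound is that of Guillin, Léonard, Wu and Yao [14], who control total variation by a Dirichlet form divided by its spectral gap. It corresponds to the case $r=0$ of Corollary 5.3. Like every bound proportional to $\sqrt b$, it is polynomially loose in the middle regime of Theorem 7.1.

**Borrowed techniques** Lemma A.3 is a constrained variant of M-estimation of scatter [15] and of Forster's transform [16]. Testing a noisy sum along the feature vector of one participant is the idea behind tracing attacks [17]. We also use Schoenberg's Gaussian embedding [18].

## 3 Preliminaries

**Basic Notations** All spaces are standard Borel, and logarithms are natural. We write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and use $\preceq$ for the positive semidefinite order. The map $\mathrm{clip}_\lambda(y)=y\min\{1,\lambda/\|y\|\}$ is the projection onto the ball of radius $\lambda$, so it is 1-Lipschitz.

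We use three standard facts:

- Pinsker's inequality, $\mathrm{TV}\le\sqrt{D_{\rm KL}/2}$.
- The Hellinger bound, $\sum_u(\sqrt{P(u)}-\sqrt{Q(u)})^2\le D_{\rm KL}(P\|Q)$.
- The variational bound, $I(X;Y|Z)\le\mathbb E D_{\rm KL}(P_{X|Y,Z}\|Q_{X|Z})$ for every kernel $Q$.

## 4 Problem Setup

An *environment* $\tau$ is a distribution over distributions $\mu$ on $\mathcal Z$. A data set $S=(Z_1,\dots,Z_m)$ is obtained by drawing $\mu\sim\tau$ and then sampling i.i.d. from $\mu$. Let $\pi$ be its law. We put $S^{\rm tr}=Z_{1:k}$ and $S^{\rm va}=Z_{k+1:m}$, where $m=k+q$ and $k,q\ge1$. The training sets $S_1,\dots,S_n$ are i.i.d. from $\pi$. The tasks are *atomless* if $\tau$-almost every $\mu$ has no atoms.

### Meta Learner & Base Learner

A meta learner is a kernel $P_{U|S_{1:n}}$, and a base learner is a kernel $P_{W|U,S^{\rm tr}}$. For a loss $\ell(w,z)\in[0,1]$, let $R_\mu(w)$ and $R_S(w)$ be the true and empirical risks. Define

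$$
R_\tau(u)=\mathbb E_{\mu,S}\,\mathbb E_{W|u,S^{\rm tr}}R_\mu(W),\qquad
\mathrm{gen}=\mathbb E\Big[R_\tau(U)-\frac1n\sum_{i=1}^n\mathbb E_{W_i|U,S_i^{\rm tr}}R_{S_i^{\rm va}}(W_i)\Big].
$$

In [1] the base learner receives $m$ examples at test time. Our lower bounds also apply to that convention, since the base learner may discard $q$ of them. The information term of [1] also includes $W_{1:n}$. This does not change its value, because $W_i$ is generated from $(U,S_i^{\rm tr})$.

### Symmetric Meta Learners

Some restriction on the meta learner is necessary. For atomless tasks, $U=S^{\rm tr}_{1:n}$ has zero query information, yet a base learner that recognizes stored support sets has $\mathrm{gen}=1$.

**Definition 4.1.** A meta learner is *symmetric* if $P_{U|S_{1:n}}$ is unchanged by permuting the examples within any $S_i$. Let $G(b)$ be the supremum of $|\mathrm{gen}|$ over all $[0,1]$-valued losses, all base learners, and all symmetric meta learners with $I(U;S^{\rm va}_{1:n}|S^{\rm tr}_{1:n})\le b$.

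An algorithm that shuffles and splits a task whenever it uses it, as the pseudocode of [1] does, is symmetric. The split $(S^{\rm tr},S^{\rm va})$ then serves as a reference for the analysis. By definition, $G$ is the smallest valid bound for given $\tau,n,k,q$.

## 5 Information-Theoretic Generalization Bounds

### 5.1 The Optimal Bound

For a function $F$ of one data set, let

$$
\mathcal D(F)=\mathbb E\big\|F(S)-\mathbb E[F(S)\mid S^{\rm tr}]\big\|^2 .
$$

Call $F$ *symmetric* if it is invariant under permutations of the $m$ examples. Define

$$
\Gamma(b)=\sup\Big\{\mathbb E\|F(S)\|\ :\ \mathbb EF=0,\ \ \|F\|\le1,\ \ n\,\mathbb EFF^\top\preceq\mathrm{Id},\ \ n\,\mathcal D(F)\le b\Big\},\tag{2}
$$

where $F$ ranges over symmetric maps into Euclidean spaces of any dimension.

**Theorem 5.1.** *There is a universal constant $C$ such that, for every environment, all $n,k,q\ge1$ and all $b\ge0$,*

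$$
\frac{\Gamma(b)}{12}-\frac12\sqrt{\frac bn}\ \le\ G(b)\ \le\ C\,\Gamma(b).
$$

*If $q=1$, or if the tasks are atomless and $k\ge q$, then*

$$
\Gamma(b)/30\ \le\ G(b)\ \le\ C\,\Gamma(b).
$$

*The lower bounds use only meta learners of the form $U=\sum_iF(S_i)+\xi$, with $\xi$ standard Gaussian.*

The proof is in Appendices B.1 and B.2.

**Discussions** The last constraint in (2) charges a feature only for the part that the support set cannot predict. The covariance constraint expresses that each task is masked by the other $n-1$ tasks, so a single direction contributes at most $n^{-1/2}$. To overfit by more, a meta learner needs many directions that are all predictable from the support set.

The upper bound is the harder half. It must turn an arbitrary meta learner into a feasible feature map. The square roots of the output probabilities satisfy the constraint on $\mathcal D$, but they may violate the covariance constraint. We shrink the offending directions one scale at a time. At each scale, these directions define a class of halfspaces whose empirical deviation is controlled by the features that remain.

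### 5.2 Consequences

The first consequence concerns the memorization of individual examples. Its construction also absorbs the additive term in Theorem 5.1.

**Proposition 5.2.** *If the tasks are atomless, then $G(b)\ge\frac13\min\{1,\sqrt{bk/(nq)}\}$.*

The next two results estimate (2) from above and below. Their proofs are in Appendix B.3.

**Corollary 5.3.** *Let $V$ be an $r$-dimensional space of square-integrable functions of $(\mu,S)$. Suppose that $\mathrm{dist}_{L^2}(h,V)^2\le\kappa\,\mathcal D(h)$ for every bounded, centered, symmetric real function $h(S)$. Then $G(b)\le C\sqrt{(r+\kappa b)/n}$.*

**Corollary 5.4.** *Let $\varphi(\mu)\in[0,1]$, and let $b_k=\mathbb E\,\mathrm{Var}(\varphi(\mu)\mid S^{\rm tr})$ be its optimal $k$-shot squared estimation error. Then*

$$
G(b_k)\ge\frac{\mathbb E|\varphi-\mathbb E\varphi|-7\sqrt{b_k}}{12\sqrt n}.
$$

**Discussions** The easier it is to learn a property of the task from its support set, the less query information certifies. If $\tau$ is not a point mass, some $\varphi(\mu)=\mu(A)$ is nonconstant, and the empirical frequency gives $b_k\le1/(4k)$. Any valid bound $G(b)\le\sqrt{Kb/n}$ therefore has $K\ge c_\tau k$ for large $k$. If $\tau$ has finite support, Hoeffding's inequality makes $b_k$ exponentially small, so $K$ must be exponentially large in $k$.

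**Relation with previous work** The proof of (1) treats $S^{\rm tr}$ and $S^{\rm va}$ as independent. Since $\mathrm{Cov}(1_A(Z_1),1_A(Z_m))=\mathrm{Var}_\tau\,\mu(A)$, this holds only when $\tau$ is a point mass. Even then, Proposition 5.2 exceeds (1) by a factor of order $\sqrt k$ for small $b$. The reason is that the decoupling step in [1] also removes the dependence of the test-time predictor on its support set.

## 6 Generalization Bounds for Noisy Iterative Algorithms

### 6.1 The Optimal Incoherence Bound

Consider the updates

$$
U^t=U^{t-1}-\eta_tg_t(U^{0:t-1},S_{1:n},\omega_t)+\xi^t,\qquad\xi^t\sim\mathcal N(0,\sigma_t^2\mathrm{Id}),
$$

with output $U=U^T$. The seeds $\omega_t$ contain the mini-batches, splits and inner-loop noise. The initialization, seeds, noises and data are independent.

A *forecast* is any function $\hat g_t(U^{0:t-1},S^{\rm tr}_{1:n},\omega_t)$ of the reference support sets. Its accumulated incoherence is

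$$
\epsilon=\sum_{t=1}^T\frac{\eta_t^2}{\sigma_t^2}\,\mathbb E\|g_t-\hat g_t\|^2 .
$$

**Theorem 6.1.** *Theorem 5.1 remains true if the supremum defining $G(b)$ is taken over symmetric algorithms of this form that admit a forecast with $\epsilon\le b$. The lower bounds hold with $T=1$.*

See Appendix B.4. In the matched cases, replacing information by incoherence costs only a constant factor in the worst case.

### 6.2 A Lower Bound for Meta-SGLD

Theorem 6.1 allows general updates. We now consider Meta-SGLD itself, with the incoherence terms of [1], which use the algorithm's own split.

Take one outer step and one inner step, using all tasks. Each $S_i$ is split at random. The inner step is a gradient step of size $\beta$ on the support batch, with noise variance $2\beta/\gamma'$. The outer step has size $\eta$ and noise variance $2\eta/\gamma$, and it follows the gradient of the adapted query loss. The two terms are as follows.

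- $\epsilon_U$ is $\eta\gamma/2$ times the mean squared difference between the meta-gradients evaluated on the whole data sets and on the support batches.
- $\epsilon_W$ is $\beta\gamma'/2$ times the corresponding quantity for the inner gradients, summed over tasks.

For losses in $[0,1]$, Theorem 6.2 of [1] states that $|\mathrm{gen}|\le\frac12\sqrt{(\epsilon_U+\epsilon_W)/(nq)}$.

**Theorem 6.2.** *Suppose that $v=\mathrm{Var}_\tau\,\mu(A)>0$ for some set $A$. Let $\phi=1_A-\mathbb E\mu(A)$ and $\ell(w,z)=\frac12(1-\phi(z)\sin w)$ for $w\in\mathbb R$. For all $n,k,q$, there are positive step sizes and temperatures for which one iteration of Meta-SGLD from $U^0=0$ satisfies*

$$
\mathrm{gen}>v\sqrt{km}\cdot\frac12\sqrt{\frac{\epsilon_U+\epsilon_W}{nq}} .
$$

The proof is in Appendix B.5.

## 7 Sharp Rates in Two Environments

### 7.1 Synthetic Data

Let $\mu=\mathcal N(\theta,s^2\mathrm{Id}_d)$ with $s>0$. Suppose that $\theta$ is supported on a cube, where its density is bounded above and away from zero. The synthetic environment of [1] is an instance with $d=2$.

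**Theorem 7.1.** *Let $k\ge q$ and $\Lambda=bm^2/q$. Up to constants depending only on $d$, $s$ and the law of $\theta$,*

$$
G(b)\asymp\min\Big\{1,\sqrt{\frac{\Omega}{n}}\Big\},\qquad
\Omega=\begin{cases}\Lambda,&\Lambda\le1,\\[2pt] \Lambda^{d/(d+2)},&1\le\Lambda\le m^{(d+2)/2},\\[2pt] \Lambda/m,&\Lambda\ge m^{(d+2)/2}.\end{cases}
$$

The proof is in Appendix B.6.

**Discussions** In the first regime, the worst meta learner leaks a few smooth features of the task means. In the second, it stores their empirical distribution at resolution $\Lambda^{-1/(d+2)}$. The third begins when this resolution reaches the estimation error $m^{-1/2}$, after which storing individual examples is cheaper.

For $d=2$ and $k=q$, we get $G(1)\asymp\min\{1,m^{1/4}/\sqrt n\}$. A constant error is possible with $b=n^2/m$, which tends to zero as the tasks grow.

### 7.2 Identifiable Few-Shot Tasks

In image benchmarks, a support set often reveals the task. The following model idealizes this situation.

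**Proposition 7.2.** *Let $\tau$ be uniform on $M\ge2$ mutually singular atomless tasks, and let $k\ge q$. Then, up to universal constants,*

$$
G(b)\asymp\min\Big\{1,\sqrt{\frac{M+bm/q}{n}}\Big\}.
$$

See Appendix B.6. When $M\ge n$, even zero query information permits a constant error.

## 8 Conclusion

We characterized what query information and support-based gradient forecasts can certify in a given environment. The answer depends on how many features of a data set its support set can predict, and it need not have the usual square-root form.

The characterization is a worst case over bounded losses and base learners, so particular models may admit better bounds. We leave open whether the additive term in Theorem 5.1 can be removed, possibly after modifying (2), outside the two matched cases.

## A Technical Lemmas

**Lemma A.1.** $\sum_iI(U;S_i^{\rm va}|S_i^{\rm tr})\le I(U;S^{\rm va}_{1:n}|S^{\rm tr}_{1:n})$.

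*Proof.* By the chain rule, the right side is $\sum_iI(U;S_i^{\rm va}|S^{\rm tr}_{1:n},S^{\rm va}_{1:i-1})$. Since the data sets are independent, the $i$-th term equals $I(U,S^{\rm tr}_{-i},S^{\rm va}_{1:i-1};S_i^{\rm va}|S_i^{\rm tr})$. This is at least $I(U;S_i^{\rm va}|S_i^{\rm tr})$. ∎

**Lemma A.2 (Lipschitz images).** *Let $X(S)$ be a symmetric Euclidean-valued map with $n\mathcal D(X)\le b$. Let $\Phi$ be an $L$-Lipschitz map into a separable Hilbert space. Suppose that $\|\Phi(X)\|\le L/2$ and that $\mathbb E\langle a,\Phi(X)\rangle^2\le L^2\|a\|^2/n$ for all $a$. Then $\mathbb E\|\Phi(X)-\mathbb E\Phi(X)\|\le L\,\Gamma(b)$.*

*Proof.* Conditional expectation minimizes squared error, so

$$
\mathcal D(\Phi(X))\le\mathbb E\|\Phi(X)-\Phi(\mathbb E[X|S^{\rm tr}])\|^2\le L^2b/n.
$$

Hence every finite-dimensional orthogonal projection of $(\Phi(X)-\mathbb E\Phi(X))/L$ is feasible in (2). Let the projections increase to the identity. ∎

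**Lemma A.3 (Clipped whitening).** *Let $Y$ be a bounded random vector in a Euclidean space, and let $\lambda>0$. There is a symmetric matrix $0\prec B\preceq\mathrm{Id}$ such that $Y'=\mathrm{clip}_\lambda(BY)$ satisfies*

$$
\mathbb EY'Y'^\top\preceq\mathrm{Id}/n,\qquad\mathrm{rank}(\mathrm{Id}-B)\le n\,\mathbb E\|Y'\|^2 .
$$

*Proof.* Let $h(t)=\int_0^t\min\{1,\lambda^2/x\}\,dx$. Maximize

$$
n^{-1}\log\det Q-\mathbb Eh(Y^\top QY)\qquad\text{over }0\prec Q\preceq\mathrm{Id}.
$$

The objective tends to $-\infty$ as $\det Q\to0$, so a maximizer $Q$ exists. The gradient there is $K=Q^{-1}/n-\mathbb E[h'(Y^\top QY)YY^\top]$.

Every direction $-aa^\top$ is feasible, so $K\succeq0$. The direction $\mathrm{Id}-Q$ is also feasible, so $\mathrm{tr}\,K(\mathrm{Id}-Q)\le0$. Both factors are positive semidefinite, and therefore $K(\mathrm{Id}-Q)=0$.

Put $B=Q^{1/2}$. Then $\mathrm{Id}/n-\mathbb EY'Y'^\top=BKB\succeq0$. The space $V=\mathrm{range}(\mathrm{Id}-Q)=\mathrm{range}(\mathrm{Id}-B)$ is invariant under $B$, so $BKB$ vanishes on $V$. Thus $\mathbb EY'Y'^\top$ acts as $\mathrm{Id}/n$ on $V$, and its trace is at least $\dim V/n$. ∎

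**Lemma A.4 (Localized VC bound).** *Let $\hat\pi$ be the empirical law of $S_{1:n}$. Let $E$ be a measurable set, and let $f$ map $E$ measurably into a vector space of dimension $r\ge1$. Let $\mathcal C$ consist of the sets $\{s\in E:\langle a,f(s)\rangle>c\}$. Then, for a universal constant $C_0$,*

$$
\mathbb E\sup_{A\in\mathcal C}|\hat\pi(A)-\pi(A)|\le C_0\sqrt{r\,\pi(E)/n}.
$$

*Proof.* For $n'$ i.i.d. points, a class of VC dimension $v\ge1$ has expected uniform deviation at most $C'\sqrt{v/n'}$, with $C'$ universal [19, Theorem 8.3.23]. Our class has VC dimension at most $r+1\le2r$.

Assume $\pi(E)>0$, and let $n_E=n\hat\pi(E)$. For $A\subseteq E$,

$$
\hat\pi(A)-\pi(A)=\tfrac{n_E}n\big(\hat\pi(A|E)-\pi(A|E)\big)+\big(\tfrac{n_E}n-\pi(E)\big)\pi(A|E),
$$

where the first term is zero if $n_E=0$. Conditioning on $n_E$ bounds the expected supremum by $C'\,\mathbb E\sqrt{2rn_E}/n+\sqrt{\pi(E)/n}$. Now apply Jensen's inequality. ∎

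**Lemma A.5.** *Every bounded symmetric real function $h(S)$ satisfies $\mathbb E\,\mathrm{Var}(h|\mu)\le(m/q)\,\mathcal D(h)$.*

*Proof.* A symmetric function of $m$ i.i.d. variables satisfies $\mathrm{Var}(\mathbb E[h|Z_{1:k}])\le(k/m)\mathrm{Var}(h)$ [20, Theorem 5.1]. Applying this conditionally on $\mu$ gives

$$
(q/m)\,\mathbb E\,\mathrm{Var}(h|\mu)\le\mathbb E\,\mathrm{Var}(h|S^{\rm tr},\mu)\le\mathcal D(h).\qquad∎
$$

## B Proof

### B.1 Proof of Theorem 5.1: Upper Bound

Fix a symmetric meta learner with query information at most $b$, and write $\Gamma=\Gamma(b)$.

**Step 1: reduction to a Euclidean map.** The function $g(u,s)=\mathbb E_{W|u,s^{\rm tr}}R_{s^{\rm va}}(W)$ takes values in $[0,1]$, and its $\pi$-mean is $R_\tau(u)$. With $J$ independent and uniform on $[n]$, it follows that

$$
|\mathrm{gen}|\le\Delta:=\mathrm{TV}(P_{U,S_J},P_U\otimes\pi).
$$

Measurable sets can be approximated by finite unions of rectangles under both measures. Hence $\Delta$ is the supremum of its values over finite quantizations of $U$. Quantization preserves symmetry and does not increase information. It therefore suffices to prove $\Delta\le C\Gamma$ when $U$ takes finitely many values.

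Let $p_u=\mathbb P(U=u)$ and $p_u(s)=\frac1n\sum_i\mathbb P(U=u|S_i=s)$. Define

$$
X(s)=\big(\sqrt{p_u(s)}\big)_u .
$$

This map is symmetric, and its values are nonnegative unit vectors. Compare it with the vector $(\sqrt{\mathbb E[p_u(S)|S^{\rm tr}]})_u$. The Hellinger bound, joint convexity of $D_{\rm KL}$ and Lemma A.1 give

$$
\mathcal D(X)\le\frac1n\sum_iI(U;S_i^{\rm va}|S_i^{\rm tr})\le\frac bn .
$$

**Step 2: choice of an origin.** The Gaussian kernel is positive definite [18]. Thus there is a map $\Psi$ into a separable Hilbert space with $\langle\Psi(x),\Psi(y)\rangle=n^{-1}e^{-n\|x-y\|^2/2}$. It satisfies $\|\Psi\|=n^{-1/2}$ and

$$
\tfrac12\min\{\|x-y\|,n^{-1/2}\}\le\|\Psi(x)-\Psi(y)\|\le\|x-y\|.
$$

Let $S'$ be an independent copy of $S$. Lemma A.2 with $L=2$ and the triangle inequality give $\mathbb E\min\{\|X(S)-X(S')\|,n^{-1/2}\}\le8\Gamma$. So there is a point $x_0=X(s_0)$ for which $Y=X-x_0$ satisfies

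$$
\mathbb E\min\{\|Y\|,n^{-1/2}\}\le8\Gamma,\qquad\|Y\|\le\sqrt2 .\tag{3}
$$

**Step 3: whitening at every scale.** Let $\lambda_j=2^{1-j}$ for $j\ge0$. Whenever $\lambda_j\le n^{-1/2}$, put $A_j=B_j=\mathrm{Id}$. For the finitely many other indices, proceed in decreasing order of $j$. Apply Lemma A.3 to $A_{j+1}Y$ with radius $\lambda_j$, call the resulting matrix $B_j$, and put $A_j=B_jA_{j+1}$.

Define

$$
f_j(y)=\mathrm{clip}_{\lambda_j}(A_jy),\qquad\rho_j=\mathrm{rank}(\mathrm{Id}-B_j),\qquad r_j=\mathrm{rank}(\mathrm{Id}-A_j).
$$

Every $f_j$ is 1-Lipschitz, and

$$
\mathbb Ef_j(Y)f_j(Y)^\top\preceq\frac{\mathrm{Id}}n,\qquad\rho_j\le n\,\mathbb E\|f_j(Y)\|^2,\qquad r_j\le\sum_{l\ge j}\rho_l .\tag{4}
$$

The last inequality follows from $\mathrm{Id}-A_j=(\mathrm{Id}-A_{j+1})+(\mathrm{Id}-B_j)A_{j+1}$.

Now set

$$
N(y)=\max_{j\ge0}\|f_j(y)\|=\max_{j\ge0}\min\{\lambda_j,\|A_jy\|\}.
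$$

This function is 1-Lipschitz, is at most $\|y\|$, and vanishes only at $0$. It has two further properties.

- **(a)** If $\lambda_j>N(y)$, then $\|A_jy\|\le N(y)$. This is immediate from the definition.
- **(b)** If $\lambda_j\le N(y)$, then $\|f_j(y)\|=\lambda_j$. Indeed, a maximizing index $l$ has $\lambda_l\ge N(y)\ge\lambda_j$, so $l\le j$. Since $\|A_jy\|$ is nondecreasing in $j$, we get $\|A_jy\|\ge\|A_ly\|\ge N(y)\ge\lambda_j$.

Write $\bar N=\mathbb EN(Y)$. We show that $\bar N\le60\Gamma$ and that $\Delta$ is at most a constant times $\bar N$.

**Step 4: $\bar N\le60\Gamma$.** Let $\chi$ equal $1$ on $[1,2]$, vanish outside $(\frac12,4)$, and interpolate linearly in between. Define a map into the Hilbert direct sum by

$$
\Phi(y)=\big(\chi(N(y)/\lambda_j)\,f_j(y)\big)_{j\ge0}.
$$

At most three components are nonzero at any point. Each component is 3-Lipschitz, because $\chi$ is 2-Lipschitz and $\|f_j\|\le\lambda_j$. At most six components matter for a pair of points, so $\Phi$ is Lipschitz with constant $3\sqrt6<8$.

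If $Y\ne0$, apply (b) to the index with $\lambda_j\le N(Y)<2\lambda_j$. This gives the first of the inequalities

$$
\tfrac12N(Y)\le\|\Phi(Y)\|\le\sqrt3\,N(Y)\le\sqrt3\,\|Y\|<4 .
$$

By Cauchy–Schwarz and (4), every $a=(a_j)_j$ satisfies

$$
\mathbb E\langle a,\Phi(Y)\rangle^2\le3\sum_j\mathbb E\langle a_j,f_j(Y)\rangle^2\le3\|a\|^2/n .
$$

Lemma A.2 with $L=8$ now yields $\mathbb E\|\Phi(Y)-\mathbb E\Phi(Y)\|\le8\Gamma$.

It remains to bound the mean. The last display gives $\|\mathbb E\Phi(Y)\|\le\sqrt{3/n}$. Combining this with the triangle inequality, we have pointwise

$$
\|\mathbb E\Phi(Y)\|\le\sqrt3\min\{\|Y\|,n^{-1/2}\}+\|\Phi(Y)-\mathbb E\Phi(Y)\|.
$$

Taking expectations and using (3) gives $\|\mathbb E\Phi(Y)\|\le22\Gamma$. Hence $\bar N\le2\,\mathbb E\|\Phi(Y)\|\le60\Gamma$.

**Step 5: bounding $\Delta$ by $\bar N$.** Let

$$
E_j=\{s:\lambda_j/2\le N(Y(s))<\lambda_j\}.
$$

These sets and $\{Y=0\}$ partition $\mathcal Z^m$. Let $\mathcal J=\{j:r_j\ge1\}$, which is finite, and let $E_*$ be the complement of $\bigcup_{j\in\mathcal J}E_j$. Define

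$$
\hat X=x_0+(\mathrm{Id}-A_j)Y\ \text{ on }E_j\ (j\in\mathcal J),\qquad\hat X=x_0\ \text{ on }E_* .
$$

For $j\notin\mathcal J$ we have $A_j=\mathrm{Id}$. Property (a) therefore gives $\|X-\hat X\|\le N(Y)$ everywhere.

Put $C_u=\{s:\hat X_u(s)>\sqrt{p_u}\}$. We claim that

$$
(p_u(s)-p_u)_+\le(p_u(s)-p_u)1_{C_u}(s)+\big(X_u(s)+\sqrt{p_u}\big)\,|X_u(s)-\hat X_u(s)| .
$$

If the tests $X_u>\sqrt{p_u}$ and $\hat X_u>\sqrt{p_u}$ agree, the first term on the right equals the left side. Otherwise $\sqrt{p_u}$ lies between $X_u$ and $\hat X_u$, so the last term is at least $|p_u(s)-p_u|$. This proves the claim.

Sum over $u$, integrate against $\pi$, and apply Cauchy–Schwarz to the last term. Since $\Delta=\sum_u\mathbb E(p_u(S)-p_u)_+$, we obtain

$$
\Delta\le\mathbb E\big[\hat\pi(C_U)-\pi(C_U)\big]+2\bar N.\tag{5}
$$

For $j\in\mathcal J$, both $C_u\cap E_j$ and $E_j$ belong to the class of Lemma A.4 with $f=(\mathrm{Id}-A_j)Y$. The set $C_u\cap E_*$ is either empty or all of $E_*$, and

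$$
|\hat\pi(E_*)-\pi(E_*)|\le\sum_{j\in\mathcal J}|\hat\pi(E_j)-\pi(E_j)|.
$$

The expectation in (5) is therefore at most

$$
2C_0\sum_{j\in\mathcal J}\sqrt{\frac{r_j\pi(E_j)}n}\le C_0\sum_j\lambda_j\pi(E_j)+C_0\sum_j\frac{r_j}{n\lambda_j}.
$$

The first sum on the right is at most $2\bar N$. For the second, use (4) and $\sum_{j\le l}\lambda_j^{-1}\le2\lambda_l^{-1}$:

$$
\sum_j\frac{r_j}{n\lambda_j}\le2\sum_l\frac{\rho_l}{n\lambda_l}\le2\,\mathbb E\sum_l\frac{\min\{\lambda_l,N(Y)\}^2}{\lambda_l}\le8\bar N .
$$

In the last step, the terms with $\lambda_l\le N(Y)$ and those with $\lambda_l>N(Y)$ each form a geometric series with sum at most $2N(Y)$.

We conclude that $\Delta\le(2+10C_0)\bar N\le60(2+10C_0)\Gamma$. ∎

### B.2 Proofs of the Lower Bounds in Theorem 5.1 and Proposition 5.2

**The Gaussian learner.** Let $F$ be feasible in (2), and put $U=\sum_iF(S_i)+\xi$. This meta learner is symmetric. Apply the variational bound with the kernel $\mathcal N(\sum_i\mathbb E[F(S_i)|S_i^{\rm tr}],\mathrm{Id})$. It shows that the query information is at most $n\mathcal D(F)/2\le b/2$.

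Fix $s$ with $a=\|F(s)\|>0$. Let

$$
w=F(s)/a,\qquad x=\langle w,F(S)\rangle,\qquad v=\mathbb Ex^2\le1/n,\qquad\psi=\mathbb Ee^{\mathrm ix}.
$$

At $w$, the characteristic functions of $P_{U|S_1=s}$ and $P_U$ differ by $e^{-1/2}\psi^{n-1}(e^{\mathrm ia}-\psi)$. Since $|\psi|\ge1-v/2$, Bernoulli's inequality gives $|\psi|^{n-1}\ge1/2$.

We bound $|e^{\mathrm ia}-\psi|$ in two ways. Since $\mathbb Ex=0$ and $|x|,a\le1$,

$$
|e^{\mathrm ia}-\psi|\ge\sin a-|\mathbb E(\sin x-x)|\ge\frac{5a}6-\frac v6 .
$$

Next let $x'$ be an independent copy of $x$. Using $1-\cos y\ge y^2/3$ for $|y|\le2$,

$$
|e^{\mathrm ia}-\psi|\ge\frac{1-|\psi|^2}2=\frac{\mathbb E[1-\cos(x-x')]}2\ge\frac v3 .
$$

Averaging these bounds with weights $2/3$ and $1/3$ gives $|e^{\mathrm ia}-\psi|\ge5a/9$. Characteristic functions differ by at most twice the total variation distance, so

$$
\mathrm{TV}(P_{U|S_1=s},P_U)\ge\frac{5e^{-1/2}}{36}\,a\ge\frac{\|F(s)\|}{12}.
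$$

Let $S_1^+$ consist of the first $k+1$ examples of $S_1$. The meta learner treats all tasks alike, so the chain rule and Lemma A.1 give

$$
I(U;S_1|S_1^+)\le I(U;S_1^{\rm va}|S_1^{\rm tr})\le b/(2n).
$$

By the triangle inequality and Pinsker's inequality,

$$
\Delta^+:=\mathbb E\,\mathrm{TV}(P_{U|S_1^+},P_U)\ge\frac{\mathbb E\|F\|}{12}-\frac12\sqrt{\frac bn}.
$$

The last term is absent when $q=1$, because then $S_1^+=S_1$.

Take the base learner $W=(U,S^{\rm tr})$. Let $\ell((u,s^{\rm tr}),z)$ be the indicator of a set on which $P_U\otimes P_{S_1^+}$ exceeds $P_{U,S_1^+}$ by $\Delta^+$. For every task $i$ and query index $j$, the triple $(U,S_i^{\rm tr},Z_{i,j})$ has law $P_{U,S_1^+}$. Hence $\mathrm{gen}=\Delta^+$. Taking the supremum over $F$ proves the general lower bound and the case $q=1$.

**Proof of Proposition 5.2.** Assume $b>0$, and fix $0<a<\sqrt{b/(nq)}$. For a finite partition of $\mathcal Z$, let $\mathbf e(z)$ be the indicator vector of the cell containing $z$. Put

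$$
U=a\sum_{i,j}\mathbf e(Z_{i,j})+\xi,\qquad W=1\Big\{\Big\langle U,\sum_{z\in S^{\rm tr}}\mathbf e(z)\Big\rangle\le0\Big\},\qquad\ell(w,z)=w .
$$

The training examples and those of a fresh task are almost surely distinct. Along refining partitions that separate points, the probability that two of them share a cell tends to zero. Consequently,

$$
a^2\,\mathbb E\Big\|\sum_i\sum_{j>k}\mathbf e(Z_{i,j})\Big\|^2\longrightarrow a^2nq<b.\tag{6}
$$

By the variational bound, the query information is at most half the left side.

When no cell is shared, the inner product defining $W$ has conditional law $\mathcal N(ak,k)$ on a training task and $\mathcal N(0,k)$ on the fresh task. Thus

$$
\mathrm{gen}\longrightarrow\mathbb P\big(0<\mathcal N(0,1)<a\sqrt k\big)\ge\tfrac13\min\{1,a\sqrt k\}.
$$

Let $a$ increase to $\sqrt{b/(nq)}$. ∎

**The atomless case of Theorem 5.1.** If $k\ge q$, Proposition 5.2 gives $\min\{1,\sqrt{b/n}\}\le3G(b)$. Since $\Gamma\le1$, the general lower bound implies

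$$
\Gamma(b)\le12G(b)+6\min\{1,\sqrt{b/n}\}\le30G(b).\qquad∎
$$

### B.3 Proofs of Corollaries 5.3 and 5.4

For Corollary 5.3, let $e_1,\dots,e_r$ be an orthonormal basis of $V$, and let $F$ be feasible. The covariance constraint gives

$$
\|\mathbb E[e_lF]\|=\sup_{\|a\|=1}\mathbb E[e_l\langle a,F\rangle]\le n^{-1/2}.
$$

Applying the hypothesis to each coordinate of $F$,

$$
\mathbb E\|F\|^2\le\sum_l\|\mathbb E[e_lF]\|^2+\kappa\mathcal D(F)\le\frac{r+\kappa b}n .
$$

The upper bound of Theorem 5.1 finishes the proof.

For Corollary 5.4, take $F=(\mathbb E[\varphi|S]-\mathbb E\varphi)/\sqrt n$, using a symmetric $[0,1]$-valued version of the conditional expectation. By orthogonality,

$$
b_k=\mathbb E(\varphi-\mathbb E[\varphi|S])^2+n\mathcal D(F).
$$

Thus $F$ is feasible for the budget $b_k$, and $\sqrt n\,\mathbb E|F|\ge\mathbb E|\varphi-\mathbb E\varphi|-\sqrt{b_k}$. Apply the general lower bound of Theorem 5.1. ∎

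### B.4 Proof of Theorem 6.1

The upper bound uses the forecasting argument of [5]. Condition on $U^0$ and the seeds. Compare the law of the trajectory with the law obtained by replacing each $g_t$ with $\hat g_t$. The chain rule and the Gaussian divergence formula show that the expected divergence is $\epsilon/2$. The second law does not depend on the query sets. Since $(U^0,\omega)$ is independent of the data,

$$
I(U;S^{\rm va}_{1:n}|S^{\rm tr}_{1:n})\le I(U^{1:T};S^{\rm va}_{1:n}|S^{\rm tr}_{1:n},U^0,\omega)\le\epsilon/2 .
$$

Theorem 5.1 now applies.

Both learners in Appendix B.2 are single updates with $U^0=0$ and $\eta_1=\sigma_1=1$. For the first, the forecast $-\sum_i\mathbb E[F(S_i)|S_i^{\rm tr}]$ has $\epsilon=n\mathcal D(F)\le b$. For the second, the forecast $-a\sum_i\sum_{j\le k}\mathbf e(Z_{i,j})$ has $\epsilon\le b$ for fine partitions, by (6). ∎

### B.5 Proof of Theorem 6.2

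Fix $\gamma'>0$. Put $\eta=2a\sqrt n$ and $\gamma=2\eta$, so that the outer noise $\xi$ has variance one. First set $\beta=0$. Then the base learner returns its initialization, and $\epsilon_W=0$.

Let $x_i$, $t_i$ and $y_i$ be the averages of $\phi$ over $S_i$, its random support batch and its random query batch. Since $\partial_w\ell(0,z)=-\phi(z)/2$,

$$
U=\frac a{\sqrt n}\sum_iy_i+\xi .
$$

The true meta risk is $1/2$, because $\mathbb E\phi(Z)=0$. By symmetry, the expected empirical risk is $\frac12-\frac12\mathbb E[x_1\sin U]$. Moreover, $\mathbb E[x_1y_i]=0$ for $i\ne1$, and $\mathbb E[x_1y_1]=\mathbb Ex_1^2\ge v$. Therefore

$$
\mathrm{gen}=\frac{e^{-1/2}}2\,\mathbb E\Big[x_1\sin\Big(\frac a{\sqrt n}\sum_iy_i\Big)\Big]\ge\frac{av}{2\sqrt{en}}-O(a^3)>\frac{av}{4\sqrt n}
$$

for small $a>0$. If the empirical risk is evaluated on the algorithm's own query batch instead, the same bound holds, since $\mathbb Ey_1^2\ge v$.

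The variables $x_i-t_i$ are independent and centered, so

$$
\epsilon_U=\frac{\eta^2}{4n}\,\mathbb E(x_1-t_1)^2=a^2\Big(\frac1k-\frac1m\Big)\mathbb E\,\mathrm{Var}_\mu(\phi)\le\frac{a^2q}{4km}.
$$

Hence the right side of the claimed inequality is at most $av/(4\sqrt n)$, and the inequality is strict at $\beta=0$.

The loss and its first two derivatives are bounded and continuous. By dominated convergence, $\mathrm{gen}$, $\epsilon_U$ and $\epsilon_W$ are continuous at $\beta=0$, for both exact and first-order meta-gradients. The strict inequality therefore persists for small $\beta>0$. ∎

### B.6 Proofs of Theorem 7.1 and Proposition 7.2

**Upper bound in Theorem 7.1.** Let $h$ be bounded, centered and symmetric, and put $h_0(\theta)=\mathbb E[h|\theta]$. Differentiating the Gaussian density gives

$$
\nabla h_0(\theta)=\mathbb E\Big[h\sum_j(Z_j-\theta)/s^2\,\Big|\,\theta\Big].
$$

The coordinates of $\sum_j(Z_j-\theta)/s^2$ are centered and orthogonal, with variance $m/s^2$. Bessel's inequality yields $\|\nabla h_0\|^2\le(m/s^2)\mathrm{Var}(h|\theta)$.

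Partition the support of $\theta$ into $R^d$ equal cubes. Let $V$ be the space of centered functions of $\theta$ that are constant on each cube, so $\dim V=R^d-1$. The Poincaré inequality on each cube, together with the bounds on the density, gives

$$
\mathrm{dist}(h_0,V)^2\lesssim R^{-2}\,\mathbb E\|\nabla h_0\|^2.
$$

Since $h-h_0$ is orthogonal to all functions of $\theta$, Lemma A.5 implies

$$
\mathrm{dist}(h,V)^2\lesssim\Big(1+\frac m{R^2}\Big)\frac mq\,\mathcal D(h).
$$

By Corollary 5.3,

$$
nG(b)^2\lesssim R^d-1+\Lambda/m+\Lambda/R^2.
$$

Choose $R=1$ if $\Lambda\le1$, and $R=\lceil\Lambda^{1/(d+2)}\rceil$ otherwise. This gives $nG(b)^2\lesssim\Omega$. We also have $G(b)\le1$.

**Lower bound in Theorem 7.1.** Since $k\ge m/2$, Proposition 5.2 gives $G(b)^2\gtrsim\min\{1,\Lambda/(mn)\}$. This settles the third regime.

For the other two regimes, let $\bar Z$ be the mean of $S$. It is the sum of $\theta$ and independent noise. Its reduction modulo $2\pi$ therefore has density at most some $c_1\ge1$ with respect to the uniform law on the torus, where $c_1$ depends only on the law of $\theta$. Define

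$$
H(S)=R^{-d/2}\big(e^{\mathrm i\langle\nu,\bar Z\rangle}\big)_{\nu\in\{1,\dots,R\}^d},
$$

regarded as a real vector of dimension $2R^d$. It is symmetric and has norm one. Parseval's identity gives $\mathbb EHH^\top\preceq c_1R^{-d}\,\mathrm{Id}$. In particular, $\|\mathbb EH\|\le1/2$ whenever $R\ge R_0:=\lceil(4c_1)^{1/d}\rceil$.

The map $H$ is $\sqrt d\,R$-Lipschitz in $\bar Z$. The support mean $\bar Z^{\rm tr}$ satisfies

$$
\mathbb E\|\bar Z-\bar Z^{\rm tr}\|^2=\frac{ds^2q}{km}\le\frac{2ds^2q}{m^2}.
$$

Hence $\mathcal D(H)\le2d^2s^2R^2q/m^2$. For $R\ge R_0$, it follows that $F=a(H-\mathbb EH)$ is feasible in (2) with

$$
a^2=\min\Big\{\frac14,\ \frac{R^d}{c_1n},\ \frac{\Lambda}{2d^2s^2R^2n}\Big\},
$$

and that $\mathbb E\|F\|\ge a/2$. Taking $R=\max\{R_0,\lceil\Lambda^{1/(d+2)}\rceil\}$ gives

$$
\Gamma(b)^2\gtrsim\min\{1,\ \Lambda/n,\ \Lambda^{d/(d+2)}/n\}.
$$

The tasks are atomless and $k\ge q$, so $G(b)\ge\Gamma(b)/30$. ∎

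**Proof of Proposition 7.2.** For the upper bound, apply Corollary 5.3 to the $(M-1)$-dimensional space of centered functions of $\mu$. Lemma A.5 gives $\kappa=m/q$.

For the lower bound, any single example determines the task almost surely. Let $\mathbf e_\mu\in\mathbb R^M$ be the indicator vector of the task, and put

$$
F=a\,(\mathbf e_\mu-M^{-1}\mathbf 1),\qquad a=\min\{1,\sqrt{M/n}\}.
$$

This agrees almost surely with a symmetric function of $S$. It satisfies $\mathbb EF=0$, $\mathcal D(F)=0$, $\mathbb EFF^\top\preceq(a^2/M)\mathrm{Id}$ and $\|F\|=a\sqrt{1-1/M}$. Thus $\Gamma(b)\ge a/\sqrt2$, and Theorem 5.1 gives the term involving $M$. Proposition 5.2 gives the term involving $bm/q$. ∎
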